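# Multicritical Points of Every Order in the Sherrington-Kirkpatrick Model under Discrete Random Fields, and Sharp Bounds for Its Replica-Symmetric Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-range Ising spin glass, with couplings of mean $J_0/N$ and variance $J^2/N$, is studied in a random field taking $k\ge2$ values. In the replica-symmetric approximation, two values are known to produce a tricritical point, and three values a fourth-order point at zero temperature, where the approximation fails. We determine how far this sequence goes. For phases around which replica symmetry is exact (all phases, if $T\ge J$), we prove that the orders of coexisting phases add up to at most $k+1$. Above a threshold $T_k=O(J/\sqrt k)$ every partition of $k+1$ occurs. There, exactly one distribution, given by a Gaussian quadrature rule, yields a replica-symmetric point of order $k+1$. Among all bounded distributions, the least field amplitude allowing a replica-symmetric point of order $n$ is $(2+o(1))J\sqrt n$. Finally, for every $k\ge3$, the points of order $k+1$ persist in an interval of temperatures below $T_k$, with full replica-symmetry breaking. The bounds are not established for phases with broken replica symmetry.

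## 1. Introduction

In mean-field theories of disordered magnets, the shape of the disorder distribution may decide the nature of a phase transition. Discrete random fields are the standard example, since adding a peak to the distribution can create a new kind of critical point.

For the random-field Ising ferromagnet, a bimodal distribution gives a tricritical point [1]. A trimodal one, with weight $p_0$ at the origin and equal weights at $\pm h_0$, gives a fourth-order point at $p_0=8/33$ [2]. When the three peaks are broadened into Gaussians, this point moves along a line, traced numerically in Ref. [3]. Without random fields, Ellis and Newman [4] obtained Curie-Weiss critical points of any order by placing the single-spin distribution on the zeros of a Hermite polynomial. Our use of quadrature is a relative of theirs.

For the Sherrington-Kirkpatrick (SK) spin glass [5], the Parisi formula is a theorem [6,7], and its minimizer is unique and characterized [8,9]. In a uniform field, Lopatto proved that the replica-symmetric (RS) solution holds up to the Almeida-Thouless (AT) line [10], and that the Parisi measure has interval support beyond it [11]. A ferromagnetic bias is described by Chen's variational formula [12], and the zero-field ferromagnetic boundary has been located [13].

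The multicritical points of the combined problem have been investigated in the RS approximation. A bimodal field gives tricritical points [14]. For a trimodal field, de Araújo, Nobre and da Costa [15] found a fourth-order point at $T=0$, with

$$p_0=\frac{2}{e^{3/2}+2},\qquad \frac{h_0}{J}=\sqrt3,\qquad \frac{J_0}{J}=\frac{\sqrt{2\pi}}{6}\,(e^{3/2}+2). \tag{1.1}$$

The RS solution is unstable there. One may therefore ask whether the model has a fourth-order point at all, whether three values can give more, and what a higher order costs.

In the present work we answer these questions for the phases in which replica symmetry is exact, and we follow the extremal examples a short way into the broken phase. Section 2 defines the model. Section 3 proves the bound $k+1$, its sharpness, the law $2J\sqrt n$ for the field amplitude, and the continuation beyond the AT instability. Section 4 contains our conclusions.

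## 2. The Model and Parisi Formalism

The Hamiltonian is

$$\mathcal H=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i,\qquad \sigma_i=\pm1. \tag{2.1}$$

The $J_{ij}$ are independent Gaussians of mean $J_0/N$ and variance $J^2/N$. The $h_i$ are independent copies of a bounded, nonconstant variable $h$, not necessarily symmetric. We take $J,J_0,T>0$ and put

$$b=J/T,\qquad \kappa=J_0/T,\qquad y=h/T .$$

Let $\ln2+f(x)$ be the limit of $N^{-1}E\ln Z$ for $J_0=0$ and reduced fields $y_i+x$. For the model (2.1), the limit is

$$\ln2+\max_xV(x),\qquad V(x)=f(x)-\frac{x^2}{2\kappa}, \tag{2.2}$$

the magnetization being $m=x/\kappa$. This is Theorem 1 of Ref. [12]. Its proof, written for Gaussian fields, uses only concentration and a sum over the $N+1$ values of $m$, and so it applies to bounded fields.

A *phase* is a global maximizer $x_0$ of $V$. It has *order* $n$ if $V(x_0)-V(x)\sim c\,(x-x_0)^{2n}$ with $c>0$. Orders $1,2,3,4$ correspond to ordinary, critical, tricritical and fourth-order points.

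For a probability measure $\mu$ on $[0,b^2]$, put $\zeta(\tau)=\mu[0,\tau]$. Writing $\Phi_j$ for the $j$-th spatial derivative, define

$$\partial_\tau\Phi+\tfrac12(\Phi_2+\zeta\Phi_1^2)=0,\quad \Phi(b^2,\cdot)=\ln\cosh;\qquad dX=\zeta\Phi_1\,d\tau+dW,\quad X_0=x+y,$$

$$\mathcal P(\mu)=E\Phi(0,x+y)-\frac1{2b^2}\int_0^{b^2}\tau\zeta\,d\tau,$$

$$Q(\tau)=E\Phi_1^2(\tau,X_\tau),\qquad G_\mu(\tau)=\frac12\int_\tau^{b^2}\Big[Q(\tau')-\frac{\tau'}{b^2}\Big]d\tau' .$$

We use the following known facts. Those published for a constant field extend by averaging over $y$.

(i) One has $f(x)=\min_\mu\mathcal P(\mu)$ [6,7], and $\mathcal P$ is strictly convex [8]. Its minimizer is the *Parisi measure*.

(ii) The derivative of $\mathcal P$ at $\mu$ in the direction $\mu'-\mu$ is $\int G_\mu\,d(\mu'-\mu)$. Hence $\mu$ is the Parisi measure if and only if $G_\mu$ is minimal on its support [9]. On that support, $Q=\tau/b^2$ and $Q'\le b^{-2}$.

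(iii) One has $0<\Phi_2\le1$, and each $\Phi_j$, $j\ge1$, is bounded uniformly in $\mu$. Averages of polynomials in the $\Phi_j(\tau,X_\tau)$ are uniformly Lipschitz in $\tau$, and continuous in $\mu$ and in the parameters. Moreover,

$$Q'=E\Phi_2^2,\qquad Q''=E[\Phi_3^2-2\zeta\Phi_2^3],\qquad Q'''=E[\Phi_4^2-12\zeta\Phi_2\Phi_3^2+6\zeta^2\Phi_2^4]. \tag{2.3}$$

The second identity holds almost everywhere, and the third on intervals where $\zeta$ is constant (Ref. [11], Lemmas 2.1 and 3.1).

The RS ansatz is $\mu=\delta_v$. With $z$ a standard Gaussian, write

$$Y=x+y+\sqrt v\,z,\quad t=\tanh Y,\quad s=\operatorname{sech}^2Y,\quad S(x,v)=Es,\quad S_j=\partial_x^jS .$$

Then $\partial_vS=S_2/2$ and $\mathcal P(\delta_v)=E\ln\cosh Y+(b^2-v)^2/4b^2$. This is stationary in $v$ when

$$v=b^2[1-S(x,v)]. \tag{2.4}$$

As in the Latała-Guerra lemma [7],

$$1-S+\tfrac12vS_2=E[t^2-Yts]+E[(x+y)ts]>0 .$$

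Thus $(1-S)/v$ decreases strictly from $\infty$ to $0$. Equation (2.4) has a unique solution $v(x)>0$, at which $D=1+b^2S_2/2>0$, and this solution is analytic.

Let $f_{RS}\ge f$ and $V_{RS}\ge V$ be the resulting functions, and put

$$w(x)=S(x,v(x)),\qquad q=1-w=v/b^2,\qquad \chi=f_{RS}'' .$$

We call a phase $x_0$ *replica symmetric* if $f=f_{RS}$ in a neighborhood of $x_0$. For $T\ge J$ every phase is RS, because $Q'\le1\le b^{-2}$ makes $G_{\delta_v}$ convex, with its minimum at $v$.

## 3. Results and Discussion

Let us begin with the upper bound. The difficulty is that the width $v$ of the local field varies with $x$, so that $\chi$ is not a fixed convolution of the field distribution. The following sign rule overcomes it.

**Lemma 1.** *At all temperatures,*

$$\chi=w-\tfrac12b^2Dw'^2,\qquad \chi'=Bw'\quad\text{with } B>0. \tag{3.1}$$

*Proof.* Equation (2.4) gives $v'=-b^2w'=-b^2S_1/D$. Since $\chi=S+v'S_1/2$, the first identity follows. By stationarity in $v$,

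$$\chi'=S_1+\tfrac32v'S_2+\tfrac34v'^2S_3+\tfrac18v'^3S_4=Bw',\qquad B=1-b^2\big(S_2+\tfrac34v'S_3+\tfrac18v'^2S_4\big).$$

Put $\alpha=v'/\sqrt v$ and $\Sigma_j=v^{j/2}S_j$. The equation for $v'$ reads $\Sigma_1+\alpha(1-\Sigma_0+\Sigma_2/2)=0$. Adding $\alpha$ times this relation to $qB$, one gets

$$qB=(1-\Sigma_0-\Sigma_2)+\alpha\big(\Sigma_1-\tfrac34\Sigma_3\big)+\alpha^2\big(1-\Sigma_0+\tfrac12\Sigma_2-\tfrac18\Sigma_4\big). \tag{3.2}$$

We show that the right side is positive for every real $\alpha$.

The product formula for $\cosh$ gives the classical representation $\operatorname{sech}^2Y=E_\Lambda e^{-\Lambda Y^2/2}$, where $\Lambda>0$ is a sum of independent exponential variables (cf. Ref. [16]). Set

$$u=\frac{\Lambda v}{1+\Lambda v}\in(0,1),\qquad \xi=(x+y)\sqrt{u/v},\qquad r=\xi^2,\qquad R=\frac{e^{r/2}}{\sqrt{1-u}} .$$

Integration over $z$ yields

$$\Sigma_j=E\big[(-\sqrt u)^j\,\mathrm{He}_j(\xi)/R\big], \tag{3.3}$$

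where $\mathrm{He}_j$ are the Hermite polynomials of the standard Gaussian. Hence (3.2) equals $E[(a_0+a_1\alpha+a_2\alpha^2)/R]$, with

$$a_0=R-1+u(1-r),\qquad a_1^2=ur\big(1+\tfrac94u-\tfrac34ur\big)^2,$$

$$a_2=R-1-\tfrac12u(1-r)-\tfrac18u^2(r^2-6r+3).$$

Now $R\ge(1+r/2+r^2/8)\,g$, where $g=1+u/2+3u^2/8\ge15u/8$. Therefore

$$\frac{a_0}{u}\ge\frac32-\frac r{16}+\frac{15r^2}{64}\ge\frac75+\frac{r^2}6,\qquad 4a_2\ge r\Big(2+3u+\frac{15}4u^2\Big).$$

For $r>0$ it follows that

$$\frac{4a_0a_2}{ur}\ge\frac{14}5+\frac{21}5u+\frac{21}4u^2+\frac58u^2r^2>\Big(1+\frac94u\Big)^2+\Big(\frac34ur\Big)^2\ge\frac{a_1^2}{ur}.$$

For $r=0$ one has $a_1=0$, $a_0>0$ and $a_2\ge0$. In both cases the quadratic is positive. ∎

From now on zeros are counted with multiplicity. Let $\phi_v$ be the centered Gaussian density of variance $v$, and $\phi=\phi_1$. We use Laguerre's rule of signs: if $g\ne0$ is piecewise continuous, grows at most polynomially and changes sign $n$ times, then $\phi_v*g$ has at most $n$ real zeros.

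Put $K=\phi_v*\operatorname{sech}^2$ and $\Theta=\phi_v*\tanh$. Let $\mathcal W$ be the span of $K,K',\dots,K^{(2k-1)}$. The rule has two consequences.

**(Z1)** *If $0\ne g\in\mathcal W$, then $g$ has at most $2k-1$ zeros and $1-g$ has at most $2k$.* Before convolution, $g$ is $(1-t^2)P(t)$ with $\deg P<2k$. The polynomial $1-(1-t^2)P(t)$ has degree at most $2k+1$, and an even number of zeros in $(-1,1)$.

**(Z2)** *For distinct $y_i$, a nontrivial combination $c+\sum_{i=1}^k[\alpha_i\Theta(x+y_i)+\beta_iK(x+y_i)]$ has at most $2k$ zeros.* Before convolution, it is a nonzero rational function of $e^{2x}$ of degree at most $2k$.

**Theorem 1.** *Suppose $h$ takes $k$ values. At any temperature, the RS equations have at most $2k+1$ solutions $(m,q)$, and the orders of coexisting RS phases satisfy*

$$n_1+\dots+n_r\le k+1. \tag{3.4}$$

*For $T\ge J$ this covers all phases of the model.*

*Proof.* Fix $c>0$. The critical points of $w$ divide the line into intervals. By (3.1), $w$ and $\chi$ are strictly monotone on each of them and have the same limits at its ends, both tending to $0$ at infinity. At a critical point they have the same value, and their derivatives vanish to the same order. So $\chi-c$ and $w-c$ have equally many zeros. There are none if $c\ge1$.

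For $c<1$ put $v_c=b^2(1-c)$. By the uniqueness in (2.4) and $D>0$, the function $v+b^2S(x,v)-b^2$ is $v-v(x)$ times a positive analytic factor. Setting $v=v_c$, we find

$$S(x,v_c)-c=[w(x)-c]\times(\text{positive analytic factor}). \tag{3.5}$$

The width on the left is fixed, so (Z2) allows at most $2k$ zeros.

Taking $c=1/\kappa$, we conclude that $V_{RS}''$ has at most $2k$ zeros. By Rolle's theorem, $V_{RS}'$ has at most $2k+1$, and $V_{RS}-\max V$ at most $2k+2$. The zeros of the former are the RS solutions. An RS phase of order $n$ is a zero of the latter of multiplicity $2n$. ∎

To attain the bound, we must know when a multicritical point of $V_{RS}$ belongs to the true model.

**Lemma 2.** *Suppose $S_2(x,v)=0$ at $v=v(x)$.*

*(a) If $b^2w>3/2$, then $f(x)<f_{RS}(x)$.*

*(b) If $b^2w\le3/2$, then $v$ is the only minimizer of $G_{\delta_v}$, so $f(x)=f_{RS}(x)$.*

*(c) If $b^2w<3/2$, this equality persists under small changes of $x$, $b$, and the atoms and weights of the field distribution.*

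*Proof.* Take $\mu=\delta_v$. Since $s''=4s-6s^2$, we have $Q'(v)=Es^2=2w/3$. Thus (a) follows from (ii).

For (b), we show that $Q(\tau)-\tau/b^2$ has strictly the sign of $v-\tau$. On $(0,v)$ one has $Q''=E\Phi_3^2>0$, so $Q'<b^{-2}$, as needed. For $\tau=v+\theta$ with $\theta>0$, the claim is

$$1-Q(v+\theta)>w-\theta/b^2. \tag{3.6}$$

If $b^2w\le1$, this follows from $Q'=E\operatorname{sech}^4X_\tau<1-Q\le w\le b^{-2}$.

Suppose $b^2w>1$. From $w^2\le Es^2$ we get $w\le2/3$. Then $v>(1-w)/w$ gives $v>1/2$ and $1/w<1+v$. Using (3.3) and $|\mathrm{He}_4(\xi)|e^{-\xi^2/2}\le3$,

$$\sup|S_4(\cdot,v)|\le3v^{-2}\max_u u^2\sqrt{1-u}<0.86\,v^{-2}<5.2\,w .$$

After time $v$, the diffusion moves from $Y$ to $Y+r$ with density $e^{-\theta/2}\phi_\theta(r)\cosh(Y+r)/\cosh Y$. Also, $\operatorname{sech}Y\operatorname{sech}(Y+r)=[\tanh(Y+r)-\tanh Y]/\sinh r$. Therefore

$$1-Q(v+\theta)=e^{-\theta/2}\int\frac{\phi_\theta(r)\,dr}{\sinh r}\int_0^rS(x+r',v)\,dr' .$$

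Expand $S$ to third order, bounding the remainder as above. The odd terms average to zero and $S_2=0$. Since $e^{-r^2/6}\le r/\sinh r\le1$, Jensen's inequality gives

$$1-Q(v+\theta)\ge w\big(e^{-2\theta/3}-0.13\,\theta^2\big).$$

For $\theta\le3/2$ one has $e^{-2\theta/3}\ge1-2\theta/3+4\theta^2/27$, which proves (3.6). For larger $\theta$ the right side of (3.6) is negative.

In case (c), the only zero of $Q-\tau/b^2$ is simple, so its sign pattern is stable under perturbation. ∎

At a point of $V_{RS}$ of order three or more, (3.1) and (3.5) give $S_2=0$ and $w=1/\kappa$. Hence replica symmetry is exact around it if $J_0T>\frac23J^2$, and fails at it if $J_0T<\frac23J^2$.

Let us now construct the extremal distributions. Fix $k\ge2$. Call a finite positive measure $\nu$ *flat* for $K$ if

$$\int K^{(j)}d\nu=\delta_{j0}\quad(0\le j<2k). \tag{3.7}$$

Equivalently, $\int g\,d\nu=\frac12\int g\,dy$ for all $g\in\mathcal W$. By (3.1) and (3.5), an RS phase $x_0$ of order at least $k+1$ makes $\kappa\,\mathrm{Law}(x_0+y)$ flat, with $v=v(x_0)$. This holds for any bounded field.

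We also allow the limiting kernels $K=\operatorname{sech}^2$ and $K=2\phi$. Property (Z1) holds for both. For the second, use that $1/\phi$ has a positive derivative of order $2k$.

**Lemma 3.** *Exactly one flat measure has at most $k$ atoms. It is symmetric, with $k$ atoms $y_1<\dots<y_k$, and depends analytically on $v>0$. Every other flat measure has larger mass, and charges both $(-\infty,y_1]$ and $[y_k,\infty)$.*

*Proof.* Every nonzero nonnegative element of $\mathcal W$ has positive integral. By separation, the moment vector (3.7) is thus interior to the convex cone generated by the vectors $(K^{(j)}(y))_{j<2k}$. It remains interior when $y$ is restricted to a large compact interval.

By (Z1), these $2k$ functions form a Chebyshev system. The Markov-Krein theorem (Ref. [17], Chap. II) states that every interior point of the moment cone of such a system is represented by a positive measure with exactly $k$ atoms. The difference of two representations with at most $k$ atoms has at most $2k$ atoms and annihilates $\mathcal W$, so it vanishes. Uniqueness implies symmetry.

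By (Z1) again, the values and first derivatives of $g\in\mathcal W$ at the $y_i$ can be prescribed freely. Thus (3.7) has a nonsingular Jacobian in the atoms and weights, which gives analyticity.

Choose $g$ with $g(y_i)=1$ and $g'(y_i)=0$. Then $1-g$ has no further zeros, so it is positive elsewhere. Integrating it proves the assertion on the mass.

Finally, choose $g_*\in\mathcal W$ with double zeros at $y_1,\dots,y_{k-1}$, and with $g_*(y_k)=0$, $g_*'(y_k)=1$. It has no other zeros, so

$$g_*\le0\ \text{ on }(-\infty,y_k],\qquad g_*>0\ \text{ on }(y_k,\infty),\qquad \int g_*\,dy=0. \tag{3.8}$$

A flat measure that avoids $[y_k,\infty)$ would be carried by $y_1,\dots,y_{k-1}$, which is impossible. The other side follows by reflection. ∎

Denote this measure by $\nu_v=\sum_i\nu_i\delta_{y_i}$ and its mass by $\kappa_k(v)$. By (Z2),

$$\sum_i\nu_iK(x+y_i)-1<0\quad\text{for }x\ne0,\quad\text{with a zero of order exactly }2k\text{ at }x=0. \tag{3.9}$$

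The two limiting kernels give classical quadrature rules.

* For $v=0$, the numbers $t_i=\tanh y_i$ are the zeros of the Legendre polynomial $P_k$. One has $\nu_i=\omega_i/[2(1-t_i^2)]$, with $\omega_i$ the Gauss-Legendre weights. The mass is
$$\frac12\sum_i\frac{\omega_i}{1-t_i}=\frac12\int_{-1}^1\frac{1-P_k(t)}{1-t}\,dt=H_k=1+\frac12+\dots+\frac1k .$$
* For $K=2\phi$, the atoms are the zeros $\eta_i$ of $\mathrm{He}_k$. The weights are $\omega_i/[2\phi(\eta_i)]$, with $\omega_i$ now the Gauss-Hermite probabilities. We call the mass $c_k$. It increases with $k$, by Lemma 3, and $c_2=\sqrt{\pi e/2}$, $c_3=\sqrt{2\pi}(e^{3/2}+2)/6$.

For $v>0$ one has

$$\kappa_k(v)>H_k,\qquad \kappa_k(v)\ge c_k\sqrt v,\qquad \kappa_k(v)/\sqrt v\ \text{ is nonincreasing}. \tag{3.10}$$

To see this, let $\rho$ be a symmetric probability measure. If $\nu$ is flat for $K_0*\rho$, then $\nu*\rho$ is flat for $K_0$. Thus convolution cannot lower the minimal mass, while a dilation multiplies it by the dilation factor. With Lemma 3, this gives the first two claims.

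For the third, let $\Delta$ have density $\frac12\operatorname{sech}^2$. Then $\kappa_k(v)/\sqrt v$ is the minimal mass for twice the density of $z+\Delta/\sqrt v$. The characteristic function of $\Delta$ is

$$\frac{\pi\omega/2}{\sinh(\pi\omega/2)}=\prod_{n\ge1}\Big(1+\frac{\omega^2}{4n^2}\Big)^{-1}.$$

The identity $(1+\lambda^2a)/(1+a)=\lambda^2+(1-\lambda^2)/(1+a)$ shows that, for $0<\lambda<1$, $\Delta$ is distributed as $\lambda\Delta$ plus an independent symmetric variable. The third claim follows.

**Theorem 2.** *For each $k\ge2$ there is a temperature $0<T_k<J(\frac94c_k^2-3)^{-1/2}$ with the following properties.*

*(a) For each $T>T_k$, exactly one choice of $J_0$ and of a $k$-valued distribution gives an RS phase of order $k+1$. The distribution is symmetric, and $m=0$ is the only phase. For $T<T_k$ there is no such choice.*

*(b) Let $T>T_k$ and $n_1+\dots+n_r=k+1$, with positive integers $n_i$. Then some $J_0$ and some $k$-valued distribution give exactly $r$ phases, all RS, of orders $n_1,\dots,n_r$.*

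*Proof of (a).* Suppose $x_0$ is an RS phase of order $k+1$, and let $v=v(x_0)$. Lemma 3 and (2.4) force

$$\kappa=\kappa_k(v),\qquad \mathrm{Law}(x_0+y)=\nu_v/\kappa,\qquad b^2=\frac{v\kappa}{\kappa-1}. \tag{3.11}$$

Since $\nu_v$ is symmetric, $x_0=\kappa Et=0$. By (3.10),

$$\frac{d\ln b^2}{d\ln v}\ge1-\frac1{2(\kappa-1)}>0,$$

and $v\le b^2\le3v$. So each $b$ determines exactly one $v$. We call (3.11), with $x_0=0$, the *Gauss line*.

Conversely, on this line $V_{RS}''$ vanishes to order $2k$ at the origin. By the proof of Theorem 1 it has no other zero, so it is negative elsewhere. Thus $0$ is the unique maximizer of $V_{RS}$, with order $k+1$. Since $V\le V_{RS}$, Lemma 2 makes it the only phase, and an RS one, when

$$A(v):=\frac{b^2}{\kappa}=\frac{v}{\kappa-1}<\frac32 .$$

When $A>3/2$, replica symmetry fails there.

By (3.10), $A$ tends to $0$ and $\infty$ at the two ends of the line. Wherever $A=3/2$, one has

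$$\frac{\kappa^2}{\kappa-1}\ge\frac32c_k^2>6. \tag{3.12}$$

As $\kappa>3/2$, this forces $\kappa>2$, and then $d\ln A/d\ln v\ge1-\kappa/[2(\kappa-1)]>0$. So $A$ crosses $3/2$ exactly once, with positive slope. The crossing defines $T_k=J\sqrt{2/(3\kappa)}$. The stated bound follows from (3.12) and $\kappa^2/(\kappa-1)<\kappa+2$.

*Proof of (b).* Describe nearby models by $b$ and the $k$-atom measure $\nu=\kappa\,\mathrm{Law}(y)$. We first prove:

**(C)** *Near any point of the Gauss line, $b$ and the Taylor coefficients of $\kappa V_{RS}'$ at $0$, of degrees $0,\dots,2k-1$, are local coordinates.*

Use $v=v(0)$ in place of $b$, through $b^2=v/[1-S(0,v)]$. Then

$$\kappa V_{RS}'(x)=\sum_i\nu_i\Theta(x+y_i)-x+\frac\kappa2\int_v^{v(x)}S_1(x,\tilde v)\,d\tilde v .$$

On the Gauss line, $v(x)-v=O(x^{2k})$ and the integrand is $O(x^{2k-1})$. Also, $v(x)-v$ vanishes at $x=0$ for all parameters. At fixed $v$, the first variation of $\kappa V_{RS}'$ is therefore

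$$\sum_i\big[\delta\nu_i\,\Theta(x+y_i)+\nu_i\,\delta y_i\,K(x+y_i)\big]+O(x^{2k}).$$

If the sum is $O(x^{2k})$, subtracting a multiple of (3.9) produces a zero of order $2k+1$. By (Z2) all coefficients then vanish. The constant term shows that the multiple is zero, so the variation is trivial. Along the Gauss line itself, the $2k$ coefficients stay zero while $db/dv>0$. This proves (C).

Now fix $b$ and consider $F=\kappa[V_{RS}(x)-V_{RS}(0)]+c$. By (C), its Taylor coefficients of degrees $0,\dots,2k$ are coordinates for $(\nu,c)$. The Weierstrass preparation theorem gives $F=-U\Pi$ near $x=0$, with $U>0$ and $\Pi$ monic of degree $2k+2$.

At the Gauss point with $c=0$, one has $\Pi=x^{2k+2}$ and $\delta F=-U\,\delta\Pi+O(x^{2k+2})$. So the coefficients of $\Pi$ of degrees $0,\dots,2k$ are coordinates too. A translation of $x$ removes the coefficient of $x^{2k+1}$ and changes the others only at second order. Up to a small translation, we can thus obtain

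$$\Pi=\prod_{i=1}^r(x-x_i)^{2n_i}$$

for any small distinct $x_i$ with $\sum n_ix_i=0$. Near the origin $V=V_{RS}$, by Lemma 2(c). Away from it, $V\le V_{RS}$ stays strictly below these maxima, by continuity. ∎

The nonsingular Jacobian in Lemma 3 shows that the Gauss line tends to the Legendre rule as $T/J\to\infty$, and, after rescaling, to the Hermite rule as $T/J\to0$. For $k=3$, the first limit has $p_0=8/33$ and the second is exactly (1.1). The points of Refs. [2] and [15] are thus the two ends of one line, on which the conditions (3.7) are those solved numerically for the ferromagnet in Ref. [3].

For $k=3$, (3.12) gives $\kappa>9.88$, and so $T_3<0.26J$. Hence a suitable trimodal field gives the SK model a true fourth-order point at every $T\ge0.26J$. No three-valued field gives an RS point of fifth order.

We next allow any number of field values, and ask how strong the field must be.

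**Theorem 3.** *Suppose $h$ lies in an interval of length $2h_0$, and there is an RS phase of order at least $k+1\ge3$. Then*

$$\frac{J_0}J\ge\Big(1-\frac1{H_k}\Big)^{1/2}c_k,\qquad \frac{h_0}J\ge\Big(1-\frac1{H_k}\Big)^{3/2}c_k-\sqrt2 . \tag{3.13}$$

*Both right sides are $(2+o(1))\sqrt k$. Both bounds are attained asymptotically by the phases of Theorem 2(a), at suitable temperatures $T\sim J/\sqrt k$.*

*Proof.* The kernel $K$ is even and log-concave. Hence $K(x+y_i)\le K(y_k+y_i)K(x-y_k)/K(0)$ for $x\ge y_k$. The function $\sum_i\nu_iK(x+y_i)$ has integral $\kappa_k(v)$ over $x>0$, and is at most $1$ by (3.9). Since $\operatorname{sech}^2y\ge e^{-y^2}$, we obtain

$$\kappa_k(v)\le y_k+\frac1{K(0)}\le y_k+\sqrt{1+2v}. \tag{3.14}$$

Lemma 3 gives $\kappa\ge\kappa_k(v)$ and $h_0/T\ge y_k$. Also $T/J=\sqrt{q/v}$, with $q=1-1/\kappa\ge1-1/H_k$. Now (3.13) follows from (3.10) and from

$$y_k\ge\kappa_k-1-\sqrt{2v}\ge(1-1/H_k)\,c_k\sqrt v-\sqrt{2v}.$$

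To estimate $c_k$, take the weights $\nu_i$ of the Hermite rule and put $M(\eta)=\sum_i\nu_i\operatorname{sgn}(\eta-\eta_i)-\eta$. The odd function $\phi*M$ vanishes to order $2k+1$ at $0$, so $M$ changes sign at least $2k+1$ times. It has $k$ jumps and is monotone on the $k+1$ remaining intervals, so it must change sign in the last one. Therefore $c_k>\eta_k$. Classically, $\eta_k\sim2\sqrt k$.

For the converse, take the point $v=k$ of the Gauss line. There $A=k/(\kappa-1)\le\frac12+o(1)$, so the phase is RS for large $k$, and $T\sim J/\sqrt k$.

In the variable $\eta=y/\sqrt k$, the function (3.8) is $g_*(\eta)=E\,\psi(\eta-\Delta/\sqrt k)$. Here $\psi$ is $e^{-\eta^2/2}$ times a polynomial of degree less than $2k$, and we normalize $\|\psi\|_2=1$. For any such function of degree at most $d$, the spectrum of the harmonic oscillator gives $\|\psi'\|_2^2+\|\eta\psi\|_2^2\le(2d+1)\|\psi\|_2^2$. Consequently,

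$$\|\psi'\|_2^2\le4k,\qquad \|g_*\|_\infty\le\|\psi\|_\infty\le(4k)^{1/4},\qquad \|\eta^j\psi\|_2\le(4k+2j)^{j/2}.$$

The characteristic function of $\Delta/\sqrt k$ is at least $e^{-\pi^2\omega^2/24k}$. By Plancherel's identity and Jensen's inequality, $\|g_*\|_2^2\ge e^{-\pi^2/3}$. Hence $\|g_*\|_1\ge e^{-\pi^2/3}(4k)^{-1/4}$.

Take $j=\lceil\sqrt k\,\rceil$. Since $(E|\Delta|^j)^{1/j}\le j$, Minkowski's inequality gives

$$\|\eta^jg_*\|_2\le E\big(\sqrt{4k+2j}+|\Delta|/\sqrt k\big)^j\le(2\sqrt k+C)^j .$$

For $L=(2+\epsilon)\sqrt k$, the Cauchy-Schwarz inequality then yields

$$\int_L^\infty|g_*|\,d\eta\le L^{1/2-j}(2\sqrt k+C)^j=o(\|g_*\|_1).$$

By (3.8), half of $\|g_*\|_1$ lies to the right of $y_k/\sqrt k$. So $y_k/\sqrt k<L$ for large $k$. Since $b\ge\sqrt v$, we get $h_0/J<L$, and $J_0/J<L+\sqrt3$ by (3.14). Together with (3.13), this also gives $c_k\sim2\sqrt k$. ∎

Finally, let us cross the AT instability. Reference [15] cautions that its low-temperature multicritical points may be removed by replica-symmetry breaking. Close to the instability, those of the Gauss line survive for $k\ge3$.

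**Theorem 4.** *For each $k\ge3$ there is $\epsilon_k>0$ with the following property. For every $T\in(T_k-\epsilon_k,T_k)$, some $J_0$ and some symmetric $k$-valued distribution make $m=0$ the only phase. This phase has order $k+1$, and the support of its Parisi measure is a nondegenerate interval.*

*Proof.* Write $p=(x,b,\nu)$. Let $p_*=(0,b_*,\nu_{v_*})$ be the point of the Gauss line at $T_k$. Define the AT excess $a(p)=b^2Es^2-1$, evaluated at the RS solution. On the Gauss line, at $x=0$, it equals $\frac23A-1$. Hence $a(p_*)=0$ and $da(p_*)\ne0$.

At $p_*$, (3.9) gives $S=1/\kappa$, $S_2=S_4=0$ and $S_6\le0$. Using $(s^n)''=4n^2s^n-2n(2n+1)s^{n+1}$, one finds

$$\kappa Es^2=\tfrac23,\qquad \kappa Es^3=\tfrac8{15},\qquad \kappa Es^4\ge\tfrac{16}{35}. \tag{3.15}$$

*Step 1: the support is an interval.* As $p\to p_*$, the Parisi measure $\mu$ tends to $\delta_{v_*}$, by compactness and uniqueness. Then $G_\mu$ converges uniformly. By Lemma 2(b) and (ii), the whole support shrinks to $v_*$.

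On the convex hull of the support, the averages in (2.3) therefore approach their values for $\Phi=\ln\cosh$. By (3.15), $\kappa Q''=\frac8{15}(1-2\zeta)+o(1)$. At $\zeta=\frac12$, the limiting expression for $Q'''$ is

$$E\big[16s^2-72s^3+\tfrac{123}2s^4\big]\ge\frac8{21\kappa}>0 .$$

We exclude gaps through the sign of $Q'''$, as in Ref. [11]. On a gap, $Q'$ has mean $b^{-2}$ and is at most $b^{-2}$ at both ends. It thus has an interior maximum, where $Q''=0$ and $Q'''\le0$. This contradicts the two estimates above.

If $a>0$, the support is not a point, by (ii). So it is an interval $[v_0,v_0+\lambda]$ with $\lambda>0$. Inside it $Q=\tau/b^2$, and hence $\zeta=E\Phi_3^2/(2E\Phi_2^3)$. This function is continuous and uniformly close to $\frac12$.

*Step 2: smoothness of the free energy.* Put $\lambda=\varepsilon^2$ and $Z(r)=\zeta(v_0+\lambda r)$, extended continuously to $[0,1]$. The rescaled equations are

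$$\partial_r\Psi+\tfrac12\varepsilon^2(\Psi_2+Z\Psi_1^2)=0,\qquad\Psi(1,\cdot)=\ln\cosh,$$

$$dX=\varepsilon^2Z\Psi_1\,dr+\varepsilon\,dW,\qquad X_0=x+y+\sqrt{v_0}\,z .$$

By Step 1, the Parisi measure satisfies

$$Z(r)=\frac{E\Psi_3^2(r,X_r)}{2E\Psi_2^3(r,X_r)},\qquad E\Psi_1^2(0,X_0)=\frac{v_0}{b^2},\qquad E\Psi_2^2(0,X_0)=\frac1{b^2}. \tag{3.16}$$

We study (3.16) for all $Z\in C[0,1]$ near $\frac12$ and all small real $\varepsilon$.

Each derivative of $\Psi$ with respect to space, $Z$ and $\varepsilon$ solves a linear parabolic equation with bounded coefficients. Its source involves only derivatives of lower order in $(Z,\varepsilon)$, or of the same order in these and lower order in space. By induction, the Feynman-Kac formula bounds them all, uniformly down to $\varepsilon=0$. The parameter derivatives of $X$ solve linear integral equations and have all moments. So the averages in (3.16) are $C^\infty$ functions of $(Z,\varepsilon,v_0,p)$, uniformly in $r$. They are even in $\varepsilon$.

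At $\varepsilon=0$, the right side of the first equation does not depend on $Z$. The implicit function theorem therefore determines $Z$ as a smooth function of $(\varepsilon,v_0,p)$, even in $\varepsilon$. After substitution, the two scalar equations and the value of $\mathcal P$ are smooth and even in $\varepsilon$. By Whitney's theorem on even functions [18], they extend to smooth functions of $\lambda$ on both sides of $0$.

At $p_*$ and $v_0=v_*$, one has $\Psi(0,\cdot)=\ln\cosh+\frac\lambda4(1+\operatorname{sech}^2)+O(\lambda^2)$. By (3.15), at $\lambda=0$,

$$\partial_{v_0}\Big(E\Psi_1^2-\frac{v_0}{b^2}\Big)=-\frac1{b^2},\qquad \partial_{v_0}E\Psi_2^2=0,\qquad \partial_\lambda E\Psi_2^2=\tfrac12E[ss'']=-\frac4{15\kappa}.$$

Thus the scalar equations have a locally unique smooth solution $(v_0(p),\lambda(p))$. On $\{a=0\}$ it is $(v(x),0)$, so $|v_0-v(x)|+|\lambda|\le C|a|$. The corresponding value of $\mathcal P$ is a smooth function $\tilde f(p)$, which equals $f$ on $\{a>0\}$ by Step 1.

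Let $G=G_{\delta_v}$ with $v=v(x)$. Then $G'(v)=0$, $G''(v)=-a/2b^2$, and $G''$ is Lipschitz. For $a>0$, convexity of $\mathcal P$ gives

$$0\le f_{RS}-\tilde f\le\int[G(v)-G]\,d\mu\le Ca^3 .$$

Since $da\ne0$, Taylor's theorem yields

$$\tilde f=f_{RS}-a^3\rho,\qquad \rho\ \text{smooth near }p_*. \tag{3.17}$$

*Step 3: retuning the field.* Restrict to symmetric $\nu$. Then $f$, $f_{RS}$ and $a$ are even in $x$, so we may replace $\rho$ by its even part. By (C) and reflection symmetry, we may use coordinates $(b,e)$, where $e$ lists the coefficients of $x,x^3,\dots,x^{2k-1}$ in $\kappa V_{RS}'$.

The Gauss line is $e=0$. There, (3.9) and $a=b^2(\frac23S-\frac16S_2)-1$ give

$$a=\bar a(b)+\gamma(b)\,x^{2k-2}+O(x^{2k}),\qquad \gamma>0,\quad \bar a(b_*)=0,\quad \bar a'(b_*)>0. \tag{3.18}$$

Put $\tilde V=V_{RS}-a^3\rho$. At $(b_*,0)$, the correction $a^3\rho$ is $O(x^{6k-6})$, and its first derivatives in $(b,e)$ are $O(x^{4k-4})$. For $k\ge3$, one has $6k-6>2k+2$ and $4k-4>2k$.

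Hence the $k$ equations $\tilde V^{(2j)}(0)=0$, $1\le j\le k$, have the same linearization as those for $V_{RS}$. They have a solution $e(b)=O((b-b_*)^2)$. Moreover, $\tilde V^{(2k+2)}<0$ on a fixed small interval $|x|\le x_1$. On that interval, $0$ is the unique maximizer of $\tilde V$ and has order $k+1$.

For $b$ slightly larger than $b_*$, (3.18) gives $a\ge\bar a(b)-C(b-b_*)^2>0$ on the whole interval. There $V=\tilde V$, and Step 1 applies. For $|x|\ge x_1$, the function $V\le V_{RS}$ stays below $V(0)$, by continuity from $p_*$. ∎

## 4. Conclusion

We have found how much multicritical behavior a discrete random field can produce in the replica-symmetric phases of the SK model. With $k$ field values, the orders of coexisting phases add up to at most $k+1$, and every partition of $k+1$ occurs for $T>T_k$. The tricritical point of the bimodal field and the fourth-order point of the trimodal field are therefore optimal in this class. Their constants come from Gaussian quadrature, of Legendre type for the ferromagnet and of Hermite type for the zero-temperature RS spin glass.

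The random couplings also set a price. A replica-symmetric point of order $n$ requires both the field amplitude and $J_0$ to be at least $(2-o(1))J\sqrt n$, whatever the number of field values. The constant $2$ cannot be improved.

For $k\ge3$, the points of order $k+1$ continue into the region of full replica-symmetry breaking, at least for some interval of temperatures. We have not proved that they reach $T=0$, nor that the bounds (3.4) and (3.13) hold for phases with broken replica symmetry. Those questions concern only $T<J$, since all phases are replica symmetric at higher temperatures.
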